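# First Exit Times of Heavy-Tailed Stochastic Gradient Descent: The Joint Rate in Step-Size and Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with heavy-tailed gradient noise is often modeled as the Euler scheme of a stochastic differential equation driven by Brownian and $\alpha$-stable noise. Nguyen, Şimşekli, Gürbüzbalaban and Richard compared the times at which the two systems leave a ball around a local minimum. Their bound perturbs the ball, grows with the time horizon, and requires the step-size $\eta$ to shrink with the noise amplitude $\varepsilon$. We remove all three restrictions for a basin that need not be convex. The Kolmogorov distance between the exit laws is at most a constant times $\min\{\varepsilon\eta^{1/\beta},\ \varepsilon^\alpha\eta^{2-\alpha}+\sigma^2\varepsilon^2\}$, where $\beta=2$ if the Brownian coefficient $\sigma$ is positive and $\beta=\alpha$ otherwise. From the crossover between the two terms upwards, a range that contains the SGD scaling, we compute the exact leading term of the error. It matches the bound.

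## 1 Introduction

Deep networks are usually trained by running SGD on a non-convex loss $f:\mathbb R^d\to\mathbb R$. The measurements of [1] suggest that the gradient noise is often heavy-tailed. This motivates the model

$$dW(t)=-\nabla f(W(t))\,dt+\varepsilon\sigma\,dB(t)+\varepsilon\,dL^\alpha(t),\tag{1}$$

$$W^{k+1}=W^k-\eta\nabla f(W^k)+\varepsilon\sigma\eta^{1/2}\xi_k+\varepsilon\eta^{1/\alpha}\zeta_k.\tag{2}$$

Here $B$ is a Brownian motion, $L^\alpha$ has independent symmetric $\alpha$-stable coordinates with $1<\alpha<2$, and $\xi_k,\zeta_k$ are independent copies of $B(1),L^\alpha(1)$. For a local minimum $\bar w$, set

$$\tau_{\bar\varepsilon}=\inf\{t:|W(t)-\bar w|>a+\bar\varepsilon\},\qquad \tau=\tau_0,\qquad \bar\tau=\inf\{k:|W^k-\bar w|>a\}.$$

For small noise, $\tau$ is of order $(a/\varepsilon)^\alpha$ [3, 4], so (1) stays longer in wider minima. The question is how accurately (2) reproduces this behavior.

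The main theorem of Nguyen et al. [2] states that, for $\sigma>0$ and $\eta$ small enough in terms of $\delta_0$, $\varepsilon$ and $t=K\eta$,

$$\mathbb P(\tau_{-\bar\varepsilon}>t)-C_{K,\eta,\varepsilon,d,\bar\varepsilon}-\delta_0\le\mathbb P(\bar\tau>K)\le\mathbb P(\tau_{\bar\varepsilon}>t)+C_{K,\eta,\varepsilon,d,\bar\varepsilon}+\delta_0.\tag{3}$$

As $\eta\to0$ with $t$ fixed, one summand of $C_{K,\eta,\varepsilon,d,\bar\varepsilon}$ tends to $1-\exp(-C_\alpha d^{1+\alpha/2}t\varepsilon^\alpha\bar\varepsilon^{-\alpha})$. Thus the error in (3) does not vanish, and it is of order one at the times $t\asymp\varepsilon^{-\alpha}$ when exits occur. At those times the step-size condition also forces $\eta$ below a power of $\varepsilon$.

Two other lines of work address parts of the question. The first lets the noise vanish and identifies the limiting behavior of discrete heavy-tailed systems [5, 6, 7]. The most general of these results, by Wang and Rhee [7], gives the limiting exit law but not its distance from that of (1). The second fixes the noise and lets $\eta\to0$. The error is then of order $\eta^{1/2}$ for diffusions [8, 9], and Bisewski and Ivanovs [10] found its asymptotics for a scalar Lévy process on a fixed horizon. Those estimates are not uniform in $\varepsilon$.

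In this study we treat the two limits together.

- Theorem 1 bounds $|\mathbb P(\bar\tau>K)-\mathbb P(\tau>K\eta)|$ for all $K$ and all step-sizes below a fixed stability threshold. The bound vanishes when either $\eta$ or $\varepsilon$ does, and $\sigma=0$ is allowed.
- Theorem 2 gives the exact leading term, for both the distribution and the mean.
- Proposition 1 removes the non-vanishing term from (3) without any basin assumption.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathcal V$ for the set of the $2d$ signed coordinate vectors. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d,\alpha,\sigma,a$ and the constants in the assumptions. They never depend on $\varepsilon$, $\eta$ or $K$.

## 2 Technical Background

**Stable noise.** Let $Z=\varepsilon\sigma B+\varepsilon L^\alpha$, where each coordinate of $L^\alpha(1)$ has characteristic function $e^{-|u|^\alpha}$. The Lévy measure $\Pi$ of $Z$ is carried by the coordinate half-axes, and

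$$\Pi\{sv:s>y\}=c_\alpha\varepsilon^\alpha y^{-\alpha}\quad(v\in\mathcal V),\qquad c_\alpha=\Gamma(\alpha)\sin(\pi\alpha/2)/\pi.$$

Each coordinate of $Z$ can be represented as a Brownian motion run with the independent clock $\varepsilon^2(\sigma^2t+S_t)$. Here $S$ is an $\alpha/2$-stable subordinator, which has negative moments of all orders. The generator of one coordinate of $L^\alpha$ maps $x\mapsto(R^2-x^2)_+^{\alpha/2}$ to the constant $-\Gamma(1+\alpha)$ on $(-R,R)$ [11].

**Fluctuation identities.** For a random walk $(S_n)$ with continuous step law, Sparre Andersen's formula [12, Ch. XII] is

$$\sum_{n\ge0}z^n\,\mathbb P(S_1,\dots,S_n\le0)=\exp\sum_{n\ge1}\frac{z^n}{n}\,\mathbb P(S_n\le0),\qquad 0<z<1.\tag{4}$$

For integrable random walks and Lévy processes, Spitzer's identity (see [13]) gives

$$\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\frac{\mathbb ES_k^+}{k},\qquad \mathbb E\sup_{s\le t}S_s=\int_0^t\frac{\mathbb ES_s^+}{s}\,ds.\tag{5}$$

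The use of (5) to evaluate a discrete monitoring bias is classical [13, 14].

**First exit times.** In the small-noise theory [3, 4], $\tau$ is asymptotically exponential. Its rate is that of a jump from $\bar w$ out of the ball, namely $\lambda=2dc_\alpha(\varepsilon/a)^\alpha$.

## 3 Assumptions and the Main Result

**A1.** The gradient $\nabla f$ is $M$-Lipschitz on a neighborhood of $\{|w-\bar w|\le a\}$.

**A2.** On that ball, $\langle\nabla f(w),w-\bar w\rangle\ge m|w-\bar w|^2$ with $m>0$. Moreover, $f$ is $m$-strongly convex on $\{|w-\bar w|\le r_0\}$ for some $r_0\in(0,a]$.

**A3.** Both systems start at the same point, at distance at most $a_0<a$ from $\bar w$.

**A4.** The step-size satisfies $0<\eta\le\min\{1,m/M^2\}$.

Condition A4 has the form of the first two of the six step-size constraints in [2]. We need no global regularity, dissipativity or Novikov condition. On the other hand, A1 and A2 are not assumed in [2]. They describe a non-degenerate basin, which is the setting of [3, 4].

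Put $\beta=2$ if $\sigma>0$ and $\beta=\alpha$ if $\sigma=0$. Define

$$\ell=\varepsilon^{\beta/(\beta-1)},\qquad 
\rho=\begin{cases}\varepsilon\eta^{1/\beta},&\eta\le\ell,\\ \varepsilon^\alpha\eta^{2-\alpha}+\sigma^2\varepsilon^2,&\eta>\ell.\end{cases}$$

Both expressions are of order $\ell$ when $\eta\asymp\ell$. Up to constants, $\rho$ is the smaller of the two.

**Theorem 1.** *Let $\sigma\ge0$. Under A1–A4 there are $\varepsilon_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$,*

$$\sup_{K\ge0}\big|\mathbb P(\bar\tau>K)-\mathbb P(\tau>K\eta)\big|\le C\rho.$$

To describe the leading term, let $Y$ be one coordinate of $Z$, and set

$$c_v=\langle\nabla f(\bar w+av),v\rangle,\qquad g_v(t)=\mathbb E\Big(\frac{Y_t}{t}-c_v\Big)^+,\qquad 
\Delta=\frac1{2d}\sum_{v\in\mathcal V}\int_0^\infty\big[g_v(t)-g_v(\eta\lceil t/\eta\rceil)\big]dt.$$

**Theorem 2.** *Under A1–A4, $\Delta\asymp\rho$ for $\varepsilon\le\varepsilon_0$. Fix any $c_0>0$ and let $\varepsilon,\eta\to0$ with $\eta\ge c_0\ell$. Then, uniformly in $t=K\eta$,*

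$$\mathbb P(\bar\tau>K)-\mathbb P(\tau>t)=\frac{\alpha\Delta}{a}\,\lambda te^{-\lambda t}+o(\rho),\qquad 
\frac{\mathbb E[\eta\bar\tau]}{\mathbb E\tau}=1+\frac{\alpha\Delta}{a}+o(\rho).$$

**Error versus problem parameters.** At a fixed step-size the error is $O(\varepsilon^\alpha)$, so $\eta$ need not be adapted to the noise. By Theorem 2, the rate $\rho$ is attained for $\eta\ge c_0\ell$, with an asymptotic lower constant that does not depend on $c_0$. Hence the first branch of $\rho$ cannot be improved by any factor that vanishes with $\eta/\ell$. We do not prove a lower bound for $\eta\to0$ at fixed $\varepsilon$, and we do not track the dependence on $d$.

**Error versus width of the minimum.** Since $1/\lambda\propto a^\alpha$, Theorem 2 says that discretization acts, to first order, as a widening of the basin from $a$ to $a+\Delta$.

The next statement applies in particular under the regularity hypotheses of [2].

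**Proposition 1.** *Let $\sigma>0$, assume A3, and let $\nabla f$ be $\gamma$-Hölder on $\{|w-\bar w|\le2a\}$ with $0<\gamma<\alpha/2$. For $\varepsilon,\eta\in(0,1]$ and $\bar\varepsilon\in(0,a)$, put $\vartheta=\eta+\varepsilon\sqrt\eta$ and $\delta_1=C\varepsilon^{-1}\min\{K\eta,\varepsilon^{-\alpha}\}^{1/2}\vartheta^\gamma$. Then, for all $K$,*

$$\mathbb P(\tau>K\eta)-\delta_1\le\mathbb P(\bar\tau>K)\le\mathbb P(\tau_{\bar\varepsilon}>K\eta)+\delta_1+C(\vartheta/\bar\varepsilon)^\alpha.$$

## 4 Proof Overview

By scaling, take $\bar w=0$ and $a=1$. We replace the drift by $b(x)=-\nabla f(x/(1\vee|x|))$, which is bounded and $M$-Lipschitz and gives the same exit times. We drive both systems with the same noise. Thus $W_t=W(t)$, and $X_k=W^k$ satisfies

$$X_{k+1}=G(X_k)+Z_{(k+1)\eta}-Z_{k\eta},\qquad G(x)=x+\eta b(x).$$

*Step $k$* is the interval $(k\eta,(k+1)\eta]$. We put

$$N=\lceil\tau/\eta\rceil,\quad \nu=N\wedge\bar\tau,\quad e_k=X_k-W_{k\eta},\quad r(t)=\varepsilon t^{1/\beta},\quad \delta=r(\eta).$$

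Note that $r(\ell)=\ell\le\varepsilon^2$. Noise dominates drift over times shorter than $\ell$, and drift dominates over longer times. From now on $\varepsilon$ is small.

For $\eta\le\ell$, the error comes from excursions that the grid misses. We bound their probability by the probability that the running maximum of $|W|$ is close to $1$.

**Theorem 3.** *If $\eta\le\ell$, then $\mathbb P(\{\tau>K\eta\}\triangle\{\bar\tau>K\})\lesssim\delta$ for all $K$.*

For $\eta\gg\ell$ we have $\rho\ll\delta$, and we compare exit rates instead. Define

$$D_k=\mathbb P(N=k+1)-\lambda\eta\,\mathbb P(N>k),$$

and define $\bar D_k$ in the same way from $\bar\tau$. Solving this recursion gives

$$\mathbb P(N>K)=(1-\lambda\eta)^K-\sum_kw_kD_k,\qquad w_k=(1-\lambda\eta)^{K-1-k}\mathbf 1_{k<K},\tag{6}$$

and likewise for $\bar\tau$.

Call a jump of $Z$ *big* if its size exceeds $1/20$. Fix an integer $J\ge0$ with $J\eta\le1$. A time $s$ in step $k$ is *fresh* if there is a big jump in $((k-J)\eta,s)$. Step $k$ is *fresh* if there is one in $((k-J)\eta,k\eta]$. Let

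$$\pi_k=\mathbb P(N=k+1,\ \tau\text{ is fresh}),\qquad \bar\pi_k=\mathbb P(\bar\tau=k+1,\ \text{step }k\text{ is fresh}).$$

Fresh exits account for the whole leading error.

**Theorem 4.** *Let $\eta\ge c_0\ell$, and allow constants to depend on $c_0$. Then $\sum_k(|D_k|+|\bar D_k|)\lesssim\varepsilon^\alpha$. Moreover, there are $L_0,\mu>0$ such that, for $L_0\le L\le1/(8\eta)$,*

$$\sum_k|D_k-\bar D_k-\pi_k+\bar\pi_k|\lesssim\rho\big(L^{1-\alpha}+L^3(1+J)^{-\mu}\big)+\rho_0,\qquad \rho_0=\varepsilon^{\alpha/2}\delta+\varepsilon^\alpha\eta.$$

In a typical fresh exit, a big jump lands just inside the sphere near some $v\in\mathcal V$. The noise then beats the inward speed $c_v$. The landing depth is locally uniform, so $\pi_k$ and $\bar\pi_k$ are governed by the two expected maxima in (5). Their difference produces $\Delta$.

## 5 Illustration

We evaluate Theorem 2 in two cases with $\sigma=0$.

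**The SGD scaling.** The iteration $W^{k+1}=W^k-\eta(\nabla f(W^k)-s\zeta_k)$ corresponds to $\varepsilon=s\eta^{1-1/\alpha}$. Then $\ell=s^{\alpha/(\alpha-1)}\eta$, so SGD sits exactly at the crossover. By self-similarity, $g_v(\eta u)$ does not depend on $\eta$. Hence $\Delta=\eta\Delta_1$ for a constant $\Delta_1>0$, and

$$\sup_K|\mathbb P(\bar\tau>K)-\mathbb P(\tau>K\eta)|\sim\frac{\alpha\Delta_1}{ea}\,\eta.$$

The SDE therefore describes the exit law with an error of exactly first order in the learning rate, although an exit takes about $\eta^{-\alpha}$ iterations.

**Larger steps.** If $\eta/\ell\to\infty$, the stable tail asymptotics give $g_v(\eta u)\sim c_\alpha\varepsilon^\alpha(c_v\eta u)^{1-\alpha}/(\alpha-1)$. Dominated convergence and the tail bound in Lemma 1 yield

$$\Delta\sim\frac{-\zeta(\alpha-1)\,c_\alpha}{\alpha-1}\Big(\frac1{2d}\sum_vc_v^{1-\alpha}\Big)\varepsilon^\alpha\eta^{2-\alpha},$$

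where $\zeta$ is the Riemann zeta function.

## 6 Conclusion

In a non-degenerate basin, the discretized heavy-tailed dynamics reproduce the exit law of the SDE up to an error of order $\rho$, uniformly in time and under a step-size condition that does not involve the noise. For $\eta\gtrsim\ell$, the leading error is an explicit widening of the basin. The dependence on the dimension, and the exact constant for $\eta\ll\ell$, are not settled here.

## 7 Appendix

Let $\mathbb B_R$ be the closed centered ball of radius $R$, let $\mathbb B=\mathbb B_1$, and let $y(x)=1-|x|$. The *core* is $\mathbb B_{1/2}$ and the *shell* is its complement. Put

$$Z_t^*=\sup_{s\le t}|Z_s|,\qquad U_k=\sup_{s\le\eta}|Z_{k\eta+s}-Z_{k\eta}|,\qquad \omega_t(y)=t(\varepsilon^\alpha y^{-\alpha}+\sigma^2\varepsilon^2y^{-2}).$$

We first record some elementary estimates. Section 7.5 depends only on these and can be read first.

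Removing the jumps larger than $y$ and applying Doob's inequality gives, for $t\lesssim1$,

$$\mathbb E(1\wedge Z_t^*/y)^2\lesssim\omega_t(y),\qquad \mathbb P(Z_t^*>y)\lesssim(r(t)/y)^\alpha,\qquad \mathbb EZ_t^*\lesssim r(t).\tag{7}$$

If $Z'$ is $Z$ without those jumps, the strong Markov property at successive displacements of size $y$ gives

$$\mathbb P\big(\sup\nolimits_{s\le t}|Z'_s|>(2n-1)y\big)\lesssim_n\omega_t(y)^n.\tag{8}$$

Since $\varepsilon^\alpha\le\ell^{\alpha-1}$ and $\sigma^2\varepsilon^2\lesssim\ell$,

$$\omega_t(y)\lesssim(t/y)(\ell/y)^{\alpha-1}\qquad(y\ge\ell).\tag{9}$$

A single large increment forces an exit. So both systems leave $\mathbb B_2$ in mean time $O(\varepsilon^{-\alpha})$, where each step counts as time $\eta$. By Wald's identity, they see $O(1)$ big jumps on average up to that exit.

By A2 and A4,

$$|G(x)|^2\le|x|^2-m\eta|x|(|x|\wedge1).\tag{10}$$

Comparing with the noiseless path by Gronwall's lemma gives

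$$|W_t|\le|W_0|e^{-mt/2}+e^{Mt}Z_t^*\qquad(|W_0|\le2).\tag{11}$$

The same bound holds for $X_k$ with $t=k\eta$ when $|X_0|\le1$.

Let $\Xi_\theta=\sup_{t\le\theta}(|Z_t|-c_1t)$ with $c_1\in(0,m/8]$ small. By (11), for $R\in[1,2]$ and $\theta\le2$,

$$\text{leaving }\mathbb B_R\text{ from }x\text{ by time }\theta\text{ requires }R-|x|\le C\Xi_\theta.\tag{12}$$

This also holds for $X$ with $R=1$. Finally,

$$\mathbb E\Xi_\theta\lesssim\varepsilon^\alpha\theta^{2-\alpha}+\sigma^2\varepsilon^2.\tag{13}$$

To see this, treat each signed coordinate and each of the two noises separately. For the stable part, use (5) and $\mathbb E(\varepsilon L_t^\alpha/t-c)^+\lesssim\varepsilon^\alpha t^{1-\alpha}$. For the Brownian part, use $\mathbb E\sup_t(\varepsilon\sigma B_t-ct)=\varepsilon^2\sigma^2/(2c)$.

### 7.1 Proof of Theorems 1 and 2

Suppose that $\eta\ge c_0\ell$. Then $\rho_0\lesssim\rho$, and $\rho_0=o(\rho)$ as $\varepsilon,\eta\to0$. This is clear for the term $\varepsilon^\alpha\eta$. For the other term,

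$$\varepsilon^{\alpha/2}\delta\le\varepsilon^{1-\alpha/2}\cdot\varepsilon^\alpha\eta^{2-\alpha}\quad(\sigma=0),\qquad 
\varepsilon^{\alpha/2}\delta=\eta^{(\alpha-1)/2}(\varepsilon^2\cdot\varepsilon^\alpha\eta^{2-\alpha})^{1/2}\quad(\sigma>0).$$

For $\eta\le\ell$, Theorem 1 follows from Theorem 3. For $\ell<\eta\le1/(8L_0)$, it follows from (6), Theorem 4 with $J=0$ and $L=L_0$, and Lemma 2(a) below. For larger $\eta$ we have $\rho\asymp\varepsilon^\alpha$, and the first claim of Theorem 4 suffices.

For Theorem 2, combine Theorem 4 with Lemmas 1 and 2(b). Let first $\varepsilon,\eta\to0$, then $J\to\infty$, then $L\to\infty$. We obtain

$$\sum_kw_k(D_k-\bar D_k)=\alpha\Delta\Lambda_w+o(\rho),\qquad \Lambda_w=\lambda\eta\sum_kw_k(1-\lambda\eta)^k,$$

both for the weights in (6) and for $w\equiv1$.

In the first case, $\Lambda_w=\lambda te^{-\lambda t}+o(1)$ uniformly in $K$, which gives the first formula. In the second case, $\Lambda_w=1$ and the left side is $\lambda\eta(\mathbb E\bar\tau-\mathbb EN)$. Also $\lambda\eta\,\mathbb EN=1-\sum_kD_k\to1$ and $\lambda|\eta N-\tau|\le\lambda\eta=o(\rho)$. The second formula follows. ∎

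**Lemma 1.** *Each $g_v$ is non-increasing, and $\Delta\asymp\rho$. If $\eta\ge c_0\ell$ and $J\ge1$, then*

$$0\le\int_{J\eta}^\infty[g_v(t)-g_v(\eta\lceil t/\eta\rceil)]\,dt\le\eta g_v(J\eta)\lesssim\rho J^{1-\alpha}.$$

*Proof.* For $s\le1$, the variable $Y_{st}/(st)$ has the law of $s^{1/\alpha-1}Y_t/t$ plus an independent centered Gaussian. By Jensen's inequality, $g_v(st)\ge s^{1/\alpha-1}g_v(t)$. So $g_v$ is non-increasing, and $I:=\int_0^\eta g_v\ge\alpha\eta g_v(\eta)$.

Telescoping gives the middle inequality of the lemma. It also shows that the integral defining $\Delta$ lies between $(1-1/\alpha)I$ and $I$. By (5), (7) and (13), we have $I\lesssim\rho$. For $\eta\ge c_0\ell$, (5) and (13) give $J\eta g_v(J\eta)\le\int_0^{J\eta}g_v\lesssim\rho J^{2-\alpha}$.

For the lower bound, $g_v(t)\gtrsim r(t)/t$ when $t\le\ell$, so $I\gtrsim r(\eta\wedge\ell)$. If $\eta>\ell$, this gives $I\gtrsim\sigma^2\varepsilon^2$. In that case $\varepsilon\eta^{1/\alpha}\le\eta$, so the stable tail also gives $I\ge\eta g_v(\eta)\gtrsim\varepsilon^\alpha\eta^{2-\alpha}$. ∎

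**Lemma 2.** *Let $\eta\ge c_0\ell$ and fix $J$.*

*(a) $\sum_k(\pi_k+\bar\pi_k)\lesssim_J\rho$.*

*(b) If $J\ge1$ and $\varepsilon,\eta\to0$, then $\sum_kw_k(\pi_k-\bar\pi_k)=\alpha\Delta\Lambda_w+O(\rho J^{1-\alpha})+o(\rho)$, uniformly over the weights above.*

*Proof.* Write $\Xi=\Xi_{(J+1)\eta}$. For $\theta\le(J+1)\eta$, set

$$I(x,\theta)=\int_{\text{big}}\mathbf 1_{x+z\in\mathbb B}\,\mathbb P_{x+z}(\tau\le\theta)\,\Pi(dz).$$

Define $\bar I(x)$ in the same way with $\mathbb P_{x+z}(\bar\tau\le J)$.

Consider pairs of big jumps at most $(J+2)\eta$ apart, the first occurring no later than the exit step. Their expected number is $O_J(\eta\varepsilon^\alpha)$. Up to this error, we may count fresh exits by their preceding big jump. Evaluating the weight at that jump, rather than at the exit, also costs $O_J(\eta\varepsilon^\alpha)$, including the cutoff at $K$. The compensation formula therefore gives

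$$\begin{aligned}\sum_kw_k\pi_k&=\mathbb E\int_0^\tau w_{\lfloor s/\eta\rfloor}I(W_s,\theta_s)\,ds+O_J(\eta\varepsilon^\alpha),\\ 
\sum_kw_k\bar\pi_k&=e^{-\eta\Pi(\text{big})}\,\mathbb E\sum_{k<\bar\tau}\eta w_k\bar I(\tilde X_k)+O_J(\eta\varepsilon^\alpha).\end{aligned}\tag{14}$$

Here $\theta_s=\eta\lceil s/\eta\rceil-s+J\eta$, and $\tilde X_k$ is $X_{k+1}$ with the big jumps of step $k$ removed.

If $\tilde X_k\notin\mathbb B$ and step $k$ has no big jump, then $X$ exits. Hence $\sum_k\mathbb P(k<\bar\tau,\tilde X_k\notin\mathbb B)\lesssim1$, and such terms contribute $O(\eta\varepsilon^\alpha)$. For $x\in\mathbb B$, (12), (13) and Lemma 5(b) give $I,\bar I\lesssim\varepsilon^\alpha\mathbb E\Xi\lesssim_J\varepsilon^\alpha\rho$. This proves (a).

For (b), fix a small $u>0$. By Lemma 7(a) and (7), the expected time with $|W_s|>u$ or $|\tilde X_k|>u$ in (14) is $O(u^{-2})$. These times contribute $o(\rho)$.

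Now let $|x|\le u$ and $(J+1)\eta\le u$, and write $Z$ for the noise after the jump. By (7), $\mathbb E[\Xi;Z^*_{(J+1)\eta}>u]\lesssim_{J,u}\eta\varepsilon^\alpha=o(\rho)$. So we may assume $Z^*_{(J+1)\eta}\le u$.

By (12), only landing points $x'=x+sv$ with $y(x')\le Cu$ matter. From such a point the path stays within $Cu$ of $v$. Linearizing the drift and the norm at $v$ gives

$$|W_t|=|x'|+\langle v,Z_t\rangle-c_vt+O\big(u(t+|Z_t|)\big).$$

Whenever $\langle v,Z_t\rangle-c_vt$ is positive, with or without the error term, we have $|Z_t|\ge mt/4$, and hence $t+|Z_t|\lesssim\Xi$. Let $Y^*=\sup_{t\le\theta}(\langle v,Z_t\rangle-c_vt)$. Then the path exits by time $\theta$ if $y(x')<Y^*-Cu\Xi$, and it does not if $y(x')>Y^*+Cu\Xi$.

On the half-axis $v$, the image of $\Pi$ under $z\mapsto y(x+z)$ has density $\alpha c_\alpha\varepsilon^\alpha(1+O(u))$ on $[0,Cu]$. The same argument applies to $X$ at grid times. By (5), up to errors $\varepsilon^\alpha\rho\,(O_J(u)+o(1))$,

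$$I(x,\theta)=\frac{\alpha\lambda}{2d}\sum_v\int_0^\theta g_v,\qquad \bar I(x)=\frac{\alpha\lambda}{2d}\sum_v\sum_{i=1}^J\eta g_v(i\eta).$$

For $\theta\in[J\eta,(J+1)\eta]$, Lemma 1 shows that the difference is $\alpha\lambda(\Delta+O(\rho J^{1-\alpha}))$.

Finally, (6) and Theorem 4 give $\lambda\eta\sum_k|\mathbb P(N>k)-(1-\lambda\eta)^k|\lesssim\varepsilon^\alpha$, and likewise for $\bar\tau$. (The proof of Theorem 4 uses only part (a).) Substitute in (14) and let $u\to0$. ∎

### 7.2 Proof of Theorem 3

Fix $t=K\eta$, and choose $T_0\le1/2$ with $e^{2MT_0}-1\le1/(4\sqrt d)$. Put $s_j=2^jT_0$ for $j\le0$ and $s_j=(j+1)T_0$ for $j\ge0$. The windows $I_j=(s_j,s_{j+1}\wedge t]$ with $s_j<t$ partition $(0,t]$. Let $W_j^*=\sup_{I_j}|W|$ and

$$\mathcal E_j(u)=\Big\{\sup_{s\le s_{j-1}}|W_s|\le1,\ \ \sup_{s\le s_j}|W_s|\le1+u,\ \ |W_j^*-1|\le u\Big\}.$$

**Lemma 3.** *For all $u>0$, $\mathbb P(\bigcup_j\mathcal E_j(u))\lesssim u$. For $j\ge1$, $\mathbb P(\mathcal E_j(u)\mid\mathcal F_{s_{j-1}})\lesssim u/\varepsilon$.*

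*Proof.* We may assume $u<1/2$. As in [15], we condition on the subordinator.

Fix a coordinate $i$. Let $\xi$ be the increment of $Z^i$ over $(s_{j-1},s_j]$, and let $\varsigma_i^2$ be the increment of its clock. The Brownian bridge decomposition gives $Z^i=\tilde Z+\xi\psi$, where $\psi$ depends only on the clock and increases from $0$ to $1$ over that interval. Let $\mathcal G$ be generated by $\tilde Z$, the clock and the other coordinates. Given $\mathcal G$, the variable $\xi$ is $\mathcal N(0,\varsigma_i^2)$.

By Gronwall's lemma, changing $\xi$ by $z$ changes $W_s$ by $z\psi(s)$ in coordinate $i$, up to an error of norm at most $|z|/(4\sqrt d)$, for all $s\le s_{j+1}$.

Let $\mathcal E^{i,\pm}$ be the part of $\mathcal E_j(u)$ on which the closure of $W(I_j)$ contains a point $x$ with $|x|=W_j^*$ and $\pm x_i\ge|x|/\sqrt d$. These $2d$ events cover $\mathcal E_j(u)$. On $\mathcal E^{i,\pm}$, changing $\xi$ by $\pm z$ with $z>0$ raises $W_j^*$ by at least $3z/(4\sqrt d)$. So, given $\mathcal G$, the values of $\xi$ that realize $\mathcal E^{i,\pm}$ form a set of diameter $O(u)$. Therefore $\mathbb P(\mathcal E^{i,\pm}\mid\mathcal G)\lesssim u/\varsigma_i$. Since $\mathbb E\varsigma_i^{-p}\lesssim_p r(s_j-s_{j-1})^{-p}$, the second claim follows.

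For $u\ge\ell$, the first claim follows from Corollary 1(b). Let $u<\ell$. If $\xi_0$ realizes $\mathcal E^{i,\pm}$, then every $\xi$ within $h$ of $\xi_0$ realizes $\mathcal E_j(u+2h)$. The Gaussian mass of that interval is at least $c(h\wedge\varsigma_i)$ times the density at $\xi_0$. Thus, for any $h>0$,

$$\mathbb P(\mathcal E_j(u))\lesssim u\sum_i\mathbb E\big[(h\wedge\varsigma_i)^{-1};\ \mathcal E_j(u+2h)\big].$$

For $j\ge0$, take $h=\ell$. Since $\mathbb E[\varsigma_i^{-1};\varsigma_i<\ell]\lesssim\ell^3\varepsilon^{-4}\le\varepsilon^2$, we get

$$\mathbb P(\mathcal E_j(u))\lesssim(u/\ell)\,\mathbb P(\mathcal E_j(3\ell))+u\varepsilon^2\,\mathbb P(\tau\ge s_{j-1}).$$

By Corollary 1(c), these terms sum to $O(u)$.

For $j<0$, take $h=(1-a_0)/8$. By (11), $\mathcal E_j(u+2h)$ forces $Z^*_{2s_j}\ge c$, which has probability $O(\varepsilon^\alpha s_j)$. For a fixed $\theta\in(1/\alpha,1)$, Hölder's inequality gives $\mathbb P(\mathcal E_j(u))\lesssim u\varepsilon^{\alpha\theta-1}s_j^{\theta-1/\beta}$. These terms also sum to $O(u)$. ∎

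**Lemma 4.** *Let $\varphi(u,s)=\min\{1,(u/r(s\wedge\ell))^{\beta/2}\}$.*

*(a) If $R\in[1,2]$, $R-|x|\ge u$ and $s\le1$, then $\mathbb P_x(\sup_{[0,s]}|W|\le R)\gtrsim\varphi(u,s)$.*

*(b) If $u\ge\delta$ and $R-|x|\le u$, then $\mathbb P_x(|W_{k\eta}|\le R\text{ for all }k\eta\le s)\lesssim\varphi(u,s+\eta)$.*

*Proof.* (a) Put $H=Ar(s\wedge\ell)$ with $A$ a large constant. From depth at least $H$, the path survives with probability at least $1/2$, by (12). Indeed, for $s\le\ell$ this is Markov's inequality for $Z_s^*$. For $s>\ell$, a dyadic decomposition of time and (7) bound $\mathbb P(C\Xi_1\ge A\ell)$ by $C'\sum_{i\ge0}2^{i/\beta}/(A+2^i)$, which is small for large $A$.

It remains to show that, from depth $u<H$, depth $H$ is reached before exit with probability $\gtrsim(u/H)^{\beta/2}$. Let $T$ be the first time the depth leaves $(u/16,H)$, and let $p$ be the probability that it is then at least $H$.

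Put $V(x)=(R^2-|x|^2)_+^{\beta/2}$. On this strip, the generator of $Z$ applied to $V$ is at least $-C\varepsilon^\alpha$. For $\sigma=0$, this is Getoor's formula along each axis. For $\sigma>0$, it follows from $V(x+z)+V(x-z)-2V(x)\ge-2(|z|^2\wedge4)$. By A2, $b\cdot\nabla V\ge c$ on the strip. So $V(W_{\cdot\wedge T})$ is a bounded submartingale.

At depth at most $u/16$ we have $V\le V(x)/2$. Optional stopping and the compensation formula give

$$u^{\beta/2}\lesssim H^{\beta/2}p+\mathbb ET\int_{|z|>H}|z|^{\beta/2}\,\Pi(dz)\lesssim H^{\beta/2}\big(p+\varepsilon^\alpha H^{-\alpha}\,\mathbb ET\big).$$

From any point of the strip, an inward jump of size in $[CH,2CH]$ along its largest coordinate reaches depth $H$. Hence $p\gtrsim\varepsilon^\alpha H^{-\alpha}\mathbb ET$, and (a) follows.

(b) Let $\theta$ be the least multiple of $\eta$ with $r(\theta)\ge u$, so that $r(\theta)\le2u$. Let $n=\lfloor(s\wedge\ell)/\theta\rfloor$. Then $\varphi(u,s+\eta)\gtrsim(n+1)^{-1/2}$, so we may assume $n\ge1$.

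Choose a unit vector $v$ with $\langle v,x\rangle=|x|$. On the event in question, the walk $S_k=\langle v,Z_{k\theta}\rangle-Mk\theta$ stays at or below $u$ for $k\le n$. Since $\mathbb P(S_1\le-u)\gtrsim1$, this has probability $\lesssim p_n:=\mathbb P(S_1,\dots,S_n\le0)$.

The density of $\langle v,Z_t\rangle$ is $O(1/r(t))$, and $t/r(t)=(t/\ell)^{1-1/\beta}$. So $\mathbb P(S_k\le0)\le\frac12+C(k/n)^{1-1/\beta}$ for all $k$. Formula (4) with $z=e^{-1/n}$ gives $np_n\lesssim\sqrt n$. ∎

*Proof of Theorem 3.* Here $\eta\le\delta$. Set $k_j=\lfloor s_{j-1}/\eta\rfloor$ for $j\ge1$, and $k_j=0$ otherwise. The variable $h_j=|e_{k_j}|\mathbf 1_{k_j<\nu}$ is $\mathcal F_{s_{j-1}}$-measurable. By Lemma 7(c),

$$\mathbb E\sum_jh_j\mathbf 1_{h_j>C_*\delta}\lesssim\delta\varepsilon\tag{15}$$

for a suitable constant $C_*$. The expected number of distinct $k_j<\nu$ is $O(\varepsilon^{-\alpha})$. So, by Lemma 7(d), outside an event of probability $O(\delta)$,

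$$|e_k|\le C(h_j+\delta)\quad\text{whenever }k_j<\nu\text{ and }k_j\eta\le k\eta\le s_{j+1}+1.\tag{16}$$

We bound the two kinds of disagreement on the event (16).

*Case $\tau>t$ and $\bar\tau\le K$.* If $\eta\bar\tau\in I_j$, then $\mathcal E_j(C(h_j+\delta))$ occurs. When $h_j\le C_*\delta$, apply the first claim of Lemma 3. Otherwise apply the second claim and (15). The total probability is $O(\delta)$.

*Case $\tau\in I_j$ and $\bar\tau>K$.* Let $U=|Z_{N\eta}-Z_\tau|$. Let $u$ be the least element of $\{2^i\delta:i\ge0\}$ with $u\ge C(h_j+\delta)+M\eta+U$. Then $|W_\tau|\le1+u$ and $|W_{N\eta}|\ge1-u$. Also, $W$ lies in $\mathbb B_{1+u}$ at all grid times in $[N\eta,t\wedge(N\eta+\ell)]$. By Lemma 4(b), this last event has probability $O(\varphi(u,t-\tau))$ given $\mathcal F_{N\eta}$.

Given $\mathcal F_\tau$, (7) shows that a particular value $u$ is selected with probability $\lesssim(\delta/u)^\alpha+\mathbf 1\{h_j>cu\vee C_*\delta\}$. So this case has probability at most a constant times

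$$\sum_u\sum_j\mathbb E\Big[\big((\delta/u)^\alpha+\mathbf 1\{h_j>cu\vee C_*\delta\}\big)\,\varphi(u,t-\tau);\ \tau\in I_j,\ |W_\tau|\le1+u\Big].$$

For $u\le1/2$, Lemma 4(a) with $R=1+2u$ gives $\varphi(u,t-\tau)\lesssim\mathbb P(\mathcal E_j(2u)\mid\mathcal F_\tau)$ on the indicated event. For $u>1/2$, use $\varphi\le2u$. The events $\{\tau\in I_j\}$ are disjoint, so Lemma 3 bounds the sum by a constant times

$$\sum_u(\delta/u)^\alpha u+\varepsilon^{-1}\,\mathbb E\sum_j\mathbf 1_{h_j>C_*\delta}\sum_{u<h_j/c}u\lesssim\delta.$$

The last step uses $\alpha>1$ and (15). ∎

### 7.3 Proof of Theorem 4

In this regime $\delta\lesssim\eta$ and $\ell\lesssim\rho\asymp\eta\,\omega_\eta(\eta)$. By Lemma 7(c) with $n$ large, there is $C_*$ such that the expected number of blocks with $E_j>C_*\eta$ is $O(\eta^{1+\alpha})$. Call these blocks *bad*.

Take $L_0\ge\max\{1,1/c_0,8(C_*+M)\}$ and $H=L\eta$. Write $\hat y_k=y(X_k)+H$. Lemma 6 and (9) give

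$$\mathbb E\sum_{k<\bar\tau}\eta\,\mathbf 1_{\rm shell}(X_k)\,\hat y_k^{-1-\alpha}\lesssim H^{1-\alpha},\qquad 
\mathbb E\sum_{k<\bar\tau}\frac{\omega_\eta(\hat y_k)}{\hat y_k}\lesssim1.\tag{17}$$

We also use $\eta\varepsilon^\alpha H^{1-\alpha}\le H\omega_\eta(H)\lesssim\rho L^{1-\alpha}$.

Let $\kappa(x)=\Pi\{z:|x+z|>1\}$, so that $\kappa(0)=\lambda$. Let $\chi$ equal $1$ where $y\le H$ and $0$ where $y\ge2H$, and be linear in $y$ in between. Put $\kappa_H=(1-\chi)\kappa$, extended by zero outside $\mathbb B$. By Lemma 8, on $\mathbb B$,

$$|\kappa_H-\lambda|\lesssim\varepsilon^\alpha|x|^2(y+H)^{-\alpha},\qquad |\nabla\kappa_H|\lesssim\varepsilon^\alpha|x|(y+H)^{-1-\alpha}.\tag{18}$$

Let $n(s)$ and $n_k$ be the indicators that time $s$ and step $k$ are not fresh. Define

$$Q_k=\int_{\text{step }k}\mathbf 1_{s<\tau}\,n(s)\kappa_H(W_s)\,ds-\lambda\eta\mathbf 1_{k<N},\qquad 
\bar Q_k=\eta\mathbf 1_{k<\bar\tau}\big(n_k\kappa_H(X_k)-\lambda\big).$$

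**Step 1: reduction to $Q_k$ and $\bar Q_k$.** We claim that

$$\sum_k|D_k-\pi_k-\mathbb EQ_k|+\sum_k|\bar D_k-\bar\pi_k-\mathbb E\bar Q_k|\lesssim\rho L^{1-\alpha}+\rho L^3(1+J)^{-\mu}+\eta\varepsilon^\alpha.\tag{19}$$

By the compensation formula, the first sum equals $\mathbb E[n(\tau)\chi(W_{\tau-})]$. Just before a time that is not fresh, the age defined in Section 7.5 is at least $J\eta$.

Exits with $y(W_{\tau-})\in[\ell,2H)$ occur at rate $O(\varepsilon^\alpha y^{-\alpha})$. By Corollary 1(a), their contribution is at most a constant times

$$\sum_{h}\varepsilon^\alpha h^{2-\alpha}\Big(\frac h{h+J\eta}\Big)^\mu\lesssim\rho L^3(1+J)^{-\mu},$$

where $h$ runs over the dyadic multiples of $\ell$ up to $4H$. Exits with $y(W_{\tau-})<\ell$ contribute $O(\ell(1+J)^{-\mu})$, by Corollary 1(b) with $\theta=J\eta/2$.

For the second sum, we compare $\bar p(x)=\mathbb P(|G(x)+Z_\eta|>1)$ with $\eta\kappa_H(x)$. Since $y(G(x))\ge m\eta/2$ by (10), both are $O(\rho/\eta)$. By Corollary 1(a), the expected number of non-fresh steps with $y(X_k)<2H$ is $O(\eta L^3(1+J)^{-\mu})$. This handles those steps.

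For $y=y(x)\ge2H$, Lemma 8 gives

$$|\bar p(x)-\eta\kappa(x)|\lesssim\eta^2\varepsilon^\alpha|x|^2y^{-1-\alpha}+\omega_\eta(y)^2.$$

In the shell, use $\omega_\eta(y)^2\le H\omega_\eta(H)\,\omega_\eta(y)/y$ and (17) to get a total of $O(\rho L^{1-\alpha})$. In the core, Lemma 7(a) gives a total of $O(\eta\varepsilon^\alpha)$. This proves (19).

**Step 2: size of $Q_k$ and $\bar Q_k$.** The expected fresh time before exit is $O(1)$. Apply (18), with Lemma 7(a) in the core and Corollary 1(a) on dyadic strips in the shell. This gives

$$\mathbb E\sum_k(|Q_k|+|\bar Q_k|)\lesssim\varepsilon^\alpha.$$

If a system is restarted anywhere in $\mathbb B$, with any history of big jumps, the same argument bounds its expected future sum by $C\varepsilon^\alpha H^{1-\alpha}$.

Taking $J=0$ and $L=L_0$ in (19), and using Lemma 2(a), proves the first claim of the theorem. If $L_0\eta>1/8$, run these two steps with $H=1/8\asymp\eta$.

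**Step 3: comparison.** It remains to prove that

$$\mathbb E\sum_k|Q_k-\bar Q_k|\lesssim\eta\varepsilon^\alpha H^{1-\alpha}+\rho_0.$$

We divide the steps into four classes.

*(i) Steps $k\ge\nu$.* These contribute only if $N\ne\bar\tau$. By Step 2 and the strong Markov property, it suffices to show that $\mathbb P(N\ne\bar\tau)\lesssim\eta$. We may assume that no block is bad, so $|e_\nu|\le C_*\eta$.

If $\bar\tau<N$, then $W$ comes within $C_*\eta$ of the sphere before $\tau$. This has probability $O(\eta)$ by Corollary 1(b). If $N<\bar\tau$, then $|W_\tau|\le1+C\eta+U$, where $U=\sup_{s\le\eta}|Z_{\tau+s}-Z_\tau|$ is independent of $W_\tau$. The same corollary bounds this probability by $C(\eta+\mathbb EU)\lesssim\eta$.

*(ii) Steps $k<\nu$ with $|e_k|>C_*\eta$.* These lie in bad blocks. They contribute $O(\eta^{1+\alpha}\varepsilon^\alpha H^{-\alpha})=O(\eta\varepsilon^\alpha)$.

On every remaining step, $W_s$ is within $H/8$ of $x_s=X_k+Z_s-Z_{k\eta}$.

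*(iii) Remaining steps with $U_k>\hat y_k/50$.* This event has conditional probability $O(\omega_\eta(\hat y_k))$. Moreover,

$$\kappa_H(W_s)\lesssim\varepsilon^\alpha(H+y(x_s))^{-\alpha}\mathbf 1_{x_s\in\mathbb B}.$$

This bound is $O(\varepsilon^\alpha\hat y_k^{-\alpha})$, as is $\kappa_H(X_k)$, unless $y(X_k)>H$ and $1-|x_s|^2\le(1-|X_k|^2)/2$. In that case we integrate against the density bound of Lemma 5(a). Altogether, the conditional contribution of the step is

$$O\big(\eta\varepsilon^\alpha H^{1-\alpha}\,\omega_\eta(\hat y_k)/\hat y_k\big),$$

and (17) gives the required total.

*(iv) Remaining steps with $U_k\le\hat y_k/50$.* Such a step has no big jump, so $n(s)=n_k$. Also $d_k:=\sup_{s\in\text{step }k}|W_s-X_k|\le\hat y_k/4$.

If $y(X_k)<H/2$, then $\kappa_H$ vanishes at $X_k$ and along $W$. Otherwise $W$ stays inside the open ball during the step. In either case, (18) gives

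$$|Q_k-\bar Q_k|\lesssim\eta\varepsilon^\alpha\hat y_k^{-1-\alpha}(|X_k|+d_k)\,d_k,\qquad d_k\lesssim|e_k|+\eta|X_k|+(U_k\wedge1).$$

The last bound has conditional mean $O(\eta)$. So the shell contributes $O(\eta\varepsilon^\alpha H^{1-\alpha})$ by (17). By (7), the core contributes at most a constant times

$$\varepsilon^\alpha\,\mathbb E\sum_{k<\nu}\eta\big(|X_k||e_k|+|e_k|^2+\eta|X_k|^2+\delta|X_k|+\eta\varepsilon^\alpha\big).$$

By the Cauchy–Schwarz inequality and Lemma 7(a,b), this is $O(\rho_0)$. ∎

### 7.4 Proof of Proposition 1

We use the Girsanov argument of [2], stopped at the exit. Let $b$ be a bounded $\gamma$-Hölder extension of $-\nabla f$ from the ball of radius $2a$. Since $\sigma>0$, Girsanov's theorem gives uniqueness in law up to the exit from that ball, so the extension changes none of the probabilities involved.

Let $\hat W$ be the continuous-time interpolation of (2) with drift frozen on each step. Change the drift of $B$ by the bounded process

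$$\phi_s=\mathbf 1\{s\le\eta(\bar\tau\wedge K)\}\,\frac{b(\hat W_s)-b(\hat W_{\eta\lfloor s/\eta\rfloor})}{\varepsilon\sigma}.$$

Under the new measure $\mathbb Q$, the process $\hat W$ solves the SDE up to time $\eta(\bar\tau\wedge K)$. Hence $\mathbb Q(\bar\tau>K)=\mathbb P(N'>K)$, where $N'=\inf\{k:|W_{k\eta}-\bar w|>a\}$. Since $2\gamma<\alpha$, (7) gives

$$\mathrm{KL}(\mathbb P,\mathbb Q)=\tfrac12\,\mathbb E\int|\phi_s|^2ds\lesssim\varepsilon^{-2}\vartheta^{2\gamma}\,\mathbb E[\eta(\bar\tau\wedge K)].$$

As $\mathbb E[\eta\bar\tau]\lesssim\varepsilon^{-\alpha}$, Pinsker's inequality yields $|\mathbb P(\bar\tau>K)-\mathbb P(N'>K)|\le\delta_1$.

Clearly $\{\tau>K\eta\}\subset\{N'>K\}$. If $N'>K$ and $\tau_{\bar\varepsilon}\le K\eta$, then $W$ moves by at least $\bar\varepsilon$ within time $\eta$ after $\tau_{\bar\varepsilon}$. By the strong Markov property and (7), this has probability $O((\vartheta/\bar\varepsilon)^\alpha)$. ∎

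### 7.5 Technical Results

For $R\in[1,2]$, write $q(x)=R^2-|x|^2$.

**Lemma 5.** *(a) If $q=q(x)>0$, the law of $q(x+Z_t)$ has density $O(\omega_t(q)/q)$ on $[0,q/2]$.*

*(b) For $x\in\mathbb B$ and $u>0$, $\Pi\{z\text{ big}:0\le y(x+z)\le u\}\lesssim\varepsilon^\alpha u$.*

*Proof.* (a) We have $q(x)-q(x+z)\le2\sum_i(x_i+z_i)z_i$. So if $q(x+z)\in[0,q/2]$, some $i$ satisfies $(x_i+z_i)z_i\ge q/(4d)$. For this $i$,

$$|z_i|\ge\frac{q}{8d},\qquad |\partial_{z_i}q(x+z)|\ge\frac{q}{2d|z_i|}.$$

Condition on the other coordinates and change variables; the map is at most two-to-one. The density $p_t$ of $Z_t^i$ is symmetric and unimodal, so $|s|p_t(s)\le\mathbb P(|Z_t^i|\ge|s|/2)\lesssim\omega_t(q)$ for $|s|\ge q/(8d)$. The claim follows.

(b) Take $R=1$. For $s>1/20$ and $q(x+sv)\le1/800$,

$$-\partial_sq(x+sv)=s+\frac{q(x)-q(x+sv)}{s}\ge\frac1{40}.$$

This proves the claim for small $u$. For larger $u$, use $\Pi(\text{big})\lesssim\varepsilon^\alpha$. ∎

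Define the *age* $A_t$ as the time since the last big jump, capped at $1$. Set $A_t=1$ before the first big jump.

**Lemma 6.** *There is $\mu_0>0$ with the following property. Let $\mu\in[0,\mu_0]$, $R\in[1,2)$ and $\ell\vee\eta\le h\le1$. From any $x\in\mathbb B_R$, summing until the exit from $\mathbb B_R$,*

$$\mathbb E\sum_k\eta\,\mathbf 1_{\rm shell}(X_k)\frac{(h+A_{k\eta})^\mu}{(h+R-|X_k|)^{1+\alpha}}\lesssim h^{1-\alpha+\mu}+(h+R-|x|)^{-\alpha}.$$

*The corresponding time integral for $W$ obeys the same bound for all $h\in[\ell,1]$.*

*Proof.* Changing $h$ by a constant factor changes both sides by a constant factor. So we may assume $h\ge C_0\ell$, with $C_0$ to be chosen. Take $\mu_0\le(\alpha-1)/2$, and put

$$\Psi(q,A)=(h+q)^{-\alpha}(h+q+A)^\mu,\qquad \Phi=\Psi/(h+q).$$

Then $-\partial_q\Psi\ge\Phi$ and $0\le\partial_A\Psi\le\mu\Phi$. We estimate the one-step change of $\Psi(q(X_k),A_{k\eta})$, which is set to zero after the exit. Write $q'=q(G(X_k))$ and $p=h+q'$. The new age is at most $A'=(A+\eta)\wedge1$.

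*In the shell.* By (10), $q'\ge q+m\eta/4$. For small $\mu_0$ this gives $\Psi(q',A')\le\Psi(q,A)-c\eta\Phi(q,A)$. The noise increment $z$ then acts in one of three ways.

- On $|z|\le p/100$, symmetry, Taylor's formula and (7) give a mean increase of $O(\omega_\eta(p)\Psi)$. Ignoring the killing only increases this.
- On $|z|>p/100$, if $q'\le h$ or the new value of $q$ exceeds $q'/2$, the new value of $\Psi$ is $O(\Psi)$. This again contributes $O(\omega_\eta(p)\Psi)$.
- Otherwise, Lemma 5(a) bounds the contribution by $O\big(p^{-1}\omega_\eta(p)\,h^{1-\alpha}(p+A')^\mu\big)$.

By (9), each contribution is $O(\eta(\ell/h)^{\alpha-1}\Phi)$. For large $C_0$, the total mean change is therefore at most $-c\eta\Phi/2$.

*In the core.* Ageing adds $O(\eta\mathbf 1_{A<1})$. Increments with $|z|\le1/4$ add $O(\eta\varepsilon^\alpha)$, by Taylor's formula. By (8), larger increments without a big jump have probability $O((\eta\varepsilon^\alpha)^3)$. Since $\Psi\lesssim h^{-\alpha}$ and $\eta\le h$, they also add $O(\eta\varepsilon^\alpha)$.

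After a big jump the age is at most $h$, so $\Psi\lesssim(h+q)^{\mu-\alpha}$. By Lemma 5(a), this case adds $O(\eta\varepsilon^\alpha h^{1-\alpha+\mu})$.

Now sum over the steps. The expected lifetime is $O(\varepsilon^{-\alpha})$, and the expected time with $A<1$ is $O(1)$. This proves the bound for $X$.

For $W$, apply this bound with a radius $R'>R$ and let the step-size tend to zero. By Gronwall's lemma, the scheme converges pathwise to $W$ at grid times, uniformly on bounded intervals. Apply Fatou's lemma and then let $R'\downarrow R$. ∎

In the following corollary and in Theorem 4, $\mu=\mu_0$.

**Corollary 1.** *Let $h\ge\ell$ and $\theta\ge0$.*

*(a) Let $h\le1$. Under A3, the expected time that $W$ spends in the shell before leaving $\mathbb B_R$, at depth at most $h$ and age at least $\theta$, is $O(h^2(h/(h+\theta))^\mu)$. From an arbitrary start it is $O(h)$. The same holds for $X$ if $h\gtrsim\eta$.*

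*(b) Call $s$ an $h$-visit if $\sup_{[0,s]}|W|\le1+h$ and $|W_s|\ge1-h$. Under A3, an $h$-visit with age at least $\theta$ occurs with probability $O(h(h/(h+\theta))^\mu)$.*

*(c) Partition time into intervals of a fixed length. For $h\le1/8$, the expected number of intervals that contain an $h$-visit is $O(h)$.*

*Proof.* Part (a) is Lemma 6 with exponents $\mu_0$ and $0$. For (b) and (c), we may assume $h\le1/8$. Consider the first such visit, overall or in a given interval. By (7) and (9), with conditional probability at least $1/2$, the path then moves by at most $h$ and has no big jump during a time $ch$. It thus spends time $ch$ at depth at most $4h$ in $\mathbb B_{1+2h}$. Compare with (a). ∎

Divide the steps into *blocks* of $\lceil T/\eta\rceil$ steps, where $T$ is a large constant. Let $E_j$ be the maximum of $|e_k|$ over block $j$, endpoints included, if that block begins before $\nu$. Let $E_j=0$ otherwise.

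**Lemma 7.** *(a) From any start in $\mathbb B$, $\mathbb E\int_0^\tau|W_s|^2ds+\mathbb E\sum_{k<\bar\tau}\eta|X_k|^2\lesssim1$.*

*(b) $\mathbb E\sum_{k<\nu}\eta|e_k|^2\lesssim\varepsilon^{-\alpha}\delta^2+\eta^2$.*

*(c) For each $n$ there is $C_n$ such that $\mathbb E\sum_jE_j\mathbf 1\{E_j>C_n(\eta+\delta)\}\lesssim(\eta+\delta)\varepsilon^n$.*

*(d) Let $\eta\le\ell$. Given $\mathcal F_{k\eta}$, we have $\max_{0\le i\eta\le3}|e_{k+i}|\le C(|e_k|+\delta)$ outside an event of probability $O(\delta\varepsilon^\alpha)$.*

*Proof.* The error satisfies

$$e_{k+1}=G(X_k)-G(W_{k\eta})-\int_{\text{step }k}\big(b(W_s)-b(W_{k\eta})\big)\,ds.\tag{20}$$

The integral is $O\big(\eta^2(|W_{k\eta}|\wedge1)+\eta(U_k\wedge1)\big)$. The map $G$ is $(1+M\eta)$-Lipschitz everywhere. By A2 and A4, it is $e^{-m\eta/2}$-Lipschitz on $\mathbb B_{r_0}$.

For block $j$, let $S_j=\sum_k(U_k\wedge1)$. Let $z_j\le S_j$ be the maximal displacement of $Z$ from the start of the block, capped at $1$. Both are independent of the past. By (7),

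$$\mathbb Ez_j^2\lesssim\varepsilon^\alpha,\qquad \mathbb ES_j^2\lesssim(\delta/\eta)^2+\varepsilon^\alpha.$$

Use $e^{\theta u}\le1+\theta u+e^\theta u^2$ on $[0,1]$, with $\theta=\log(1/\varepsilon)$. Chernoff's bound then gives

$$\mathbb P(S_j>C\delta/\eta+s)\lesssim\varepsilon^s\qquad(s\ge0).\tag{21}$$

Let $\iota_j$ indicate that block $j$ begins before $\nu$. Let $x_j$ and $E_j^0$ be $\iota_j$ times the values of $|W|$ and $|e|$ at its start.

By (11), if $\iota_j=1$ and $z_j$ is below a small constant, both paths lie in $\mathbb B_{r_0}$ from a time independent of $T$ until the end of the block. For large $T$, the product of the Lipschitz factors over the block is then at most $1/2$. In every case that product is bounded. Therefore

$$x_{j+1}\le\tfrac12x_j+Cz_j\iota_j,\qquad 
E_{j+1}^0\le(\tfrac12+Cz_j)E_j^0+C\eta(x_j+S_j\iota_j),\qquad 
E_j\lesssim E_j^0+\eta(x_j+S_j\iota_j).$$

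We use the norms $\|V\|_p=(\sum_j\mathbb EV_j^p)^{1/p}$. They are finite here, since $\|\iota\|_p^p\lesssim\varepsilon^{-\alpha}$ and $x_j,E_j^0\le2\iota_j$.

With $p=2$, the first recursion gives $\|x\|_2\lesssim1$. The same recursion holds for each system with its own lifetime. Together with (11), this proves (a). The other two inequalities then give $\|E\|_2^2\lesssim\eta^2+\varepsilon^{-\alpha}\delta^2$, which is (b).

For (c), take $p=c\log(1/\varepsilon)\ge2$, with $c$ so small that $C(\mathbb Ez_j^p)^{1/p}\le1/4$. Then $\|\iota\|_p\lesssim1$, and (21) gives $(\mathbb ES_j^p)^{1/p}\lesssim1+\delta/\eta$. So $\|E\|_p\le C(\eta+\delta)$. The left side of (c) is therefore at most $C(\eta+\delta)(C/C_n)^{p-1}$, which suffices for large $C_n$.

For (d), (20) bounds the maximum by $C(|e_k|+\eta+\eta S)$, where $S$ is the sum of $U_i\wedge1$ over these steps. This sum also satisfies (21). Put $v=\delta/\eta\ge1$, so that $\delta=\ell v^{-1/(\beta-1)}$. Taking $s=C'v$ with $C'$ large gives a failure probability $O(\varepsilon^{C'v})=O(\delta\varepsilon^\alpha)$. ∎

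**Lemma 8.** *For $y=y(x)>0$, we have $|\nabla^i\kappa(x)|\lesssim\varepsilon^\alpha y^{-\alpha-i}$ for $i\le2$, and $\nabla\kappa(0)=0$. Moreover,*

$$\big|\mathbb P(|x+Z_\eta|>1)-\eta\kappa(x)\big|\lesssim\omega_\eta(y)^2.$$

*Proof.* Let $q=1-|x|^2$, $p_v=(q+\langle x,v\rangle^2)^{1/2}$ and $s_v=p_v-\langle x,v\rangle$. Then $\kappa=c_\alpha\varepsilon^\alpha\sum_vs_v^{-\alpha}$, which is an even function. We have

$$s_v\ge y,\qquad s_v\ge\frac q{2p_v},\qquad p_v^2\ge q,\qquad |\nabla s_v|\lesssim p_v^{-1},\qquad |\nabla^2s_v|\lesssim p_v^{-3}.$$

So $|\nabla^is_v|\lesssim s_vq^{-i}$ for $i=1,2$, which gives the derivative bounds.

Let $Z'$ be $Z$ without its jumps larger than $y/4$. Those jumps have rate $\Lambda\asymp\varepsilon^\alpha y^{-\alpha}$. By (8), the event that none occurs and $|x+Z_\eta|>1$ has probability $O(\omega_\eta(y)^2)$. So does the event that two or more occur.

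Exactly one such jump contributes $\eta e^{-\Lambda\eta}\,\mathbb E\tilde\kappa(x+Z'_\eta)$, where

$$\tilde\kappa(x')=\Pi\{z:|z|>y/4,\ |x'+z|>1\}\le\Lambda.$$

The function $\tilde\kappa$ equals $\kappa$ within distance $y/2$ of $x$. Symmetry and Taylor's formula give

$$|\mathbb E\tilde\kappa(x+Z'_\eta)-\kappa(x)|\lesssim\Lambda y^{-2}\,\mathbb E|Z'_\eta|^2\lesssim\Lambda\,\omega_\eta(y).$$

Since $\Lambda\eta\lesssim\omega_\eta(y)$, the claim follows. ∎
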